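# Two Noise Factors Suffice: Tight Regret Bounds for Linear Bandits with Heavy-Tailed Parameter Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in which each reward is the inner product of the action with an i.i.d. random vector, and has a bounded $(1+\epsilon)$-th central moment for some $\epsilon\in(0,1)$. For general heavy-tailed noise and polynomially many arms, Tajdini, Scarlett and Jamieson place the minimax regret between $d^{\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$ and $\sqrt d\,T^{\frac1{1+\epsilon}}$, up to logarithmic factors. For general action sets, they conjecture the rate $d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$. We show that both ends of their finite-arm gap are minimax rates, depending on the dimension of the unknown subspace that carries the noise. With one noise factor, their lower bounds are tight and the conjectured rate is correct. With two factors, we prove a lower bound of $\tilde\Omega(\min\{T,\sqrt d\,T^{\frac1{1+\epsilon}}\})$ for binary actions and every polynomial horizon. With $O(\log d)$ factors, the bound holds for all horizons. Hence their finite-arm upper bound cannot be improved by any power of $d$, and the conjecture fails for $\epsilon<1/3$, even when the rewards are exactly linear in every round. The construction uses a planar 1-stable law whose projections are Cauchy with a nonlinear location.

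## 1 Introduction

The standard linear bandit model requires only the mean reward to be linear in the action. In many applications with heavy tails, the realized reward is linear too. The return of a portfolio is the sum of the returns of its positions, and the delay of a route is the sum of the delays of its links. All the randomness then lies in a single vector that is drawn independently of the learner's choice. This is called *parameter noise* [LS20, Chapter 29]. Often that vector is itself driven by a few common factors.

The best known regret bounds for heavy-tailed linear bandits [TSJ25] differ by a power of the dimension. Parameter noise is a natural place to look for a better upper bound, since the environment can no longer design a separate tail for each arm. For example, a shock aimed at one arm also moves the other arms, and must respect their moment bounds. We show that this restriction gives the full improvement when there is one factor. With two factors, it gives at most a polylogarithmic improvement for polynomially many arms.

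### 1.1 Problem Statement

Fix $\epsilon\in(0,1)$, and write $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon$, so that $1/p+1/q=1$. The learner knows a compact action set $\mathcal A\subset\mathbb R^d$. In round $t=1,\dots,T$, it selects $X_t\in\mathcal A$ and observes
$$y_t=\langle X_t,\theta+\xi_t\rangle .$$
The vectors $\xi_t$ are i.i.d. copies of a mean-zero vector $\xi$, independent of the learner's randomness. As in [TSJ25], we assume
$$\|\theta\|_2\le1,\qquad \sup_{x\in\mathcal A}|\langle x,\theta\rangle|\le1,\qquad \sup_{x\in\mathcal A}\mathbb E|\langle x,\xi\rangle|^p\le1 .\tag{1}$$
An instance has **$r$ factors** if $\xi$ lies almost surely in a subspace of dimension at most $r$. The learner knows neither this subspace nor the law of $\xi$. The factors need not be independent of each other. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A}\langle x,\theta\rangle-\langle X_t,\theta\rangle\Big).$$

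All our hard instances satisfy the stronger condition $\mathbb E\max_{x\in\mathcal A}|\langle x,\xi\rangle|^p\le1$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(dT)$, and TV denotes total variation distance.

### 1.2 Contributions

- **A tight lower bound with two factors.** We construct binary action sets on which two-factor noise forces regret $\tilde\Omega(\sqrt d\,T^{1/p})$ (Theorem 1). For polynomially many arms, the previous lower bound had $d^{1/q}$ in place of $\sqrt d$, even with unrestricted noise.
- **All horizons and arm counts.** With $O(\log d)$ factors and $n$ arms, the coefficient of $T^{1/p}$ is $\tilde\Omega(\min\{\sqrt d,n^{1/q}\})$, on an action set that does not depend on $T$ (Theorem 2).
- **The minimax rate with one factor.** We give an algorithm with regret $O((d\log(nT))^{1/q}T^{1/p})$ and a nearly matching lower bound (Theorems 3 and 4). Thus two is the smallest number of factors for which Theorem 1 can hold.

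**Table 1.** The coefficient of $T^{1/p}$ in the regret, ignoring powers of $\log(dT)$ and the trivial cap of order $T$.

| Noise | Setting | Upper bound | Lower bound |
|---|---|---|---|
| General [TSJ25] | $n$ arms | $\sqrt d(\log n)^{1/q}$ | $(d\log n)^{1/q}$ |
| General [TSJ25] | general $\mathcal A$ | $d^{1/2+1/q}$ | $d^{2/q}$ |
| One factor | $d\le n\le2^d$ | $(d\log n)^{1/q}$ (Thm. 4) | $(d\log n)^{1/q}$ (Thm. 3) |
| One factor | general $\mathcal A$ | $d^{2/q}$ (Cor. 2) | $d^{2/q}$ (Thm. 3) |
| Two factors | $n=8T\le\mathrm{poly}(d)$ | $\sqrt d$ [TSJ25] | $\sqrt d$ (Thm. 1) |
| $O(\log d)$ factors | $n\le\mathrm{poly}(d,T)$ | $\min\{\sqrt d,n^{1/q}\}$ [TSJ25, BCL13] | $\min\{\sqrt d,n^{1/q}\}$ (Thm. 2) |

### 1.3 Related Work

The regret of heavy-tailed $n$-armed bandits is $\tilde\Theta(n^{1/q}T^{1/p})$ [BCL13]. For linear bandits, [SYKL18] obtained $\tilde O(dT^{1/p})$, and [XWWZ20] obtained $\tilde O(\sqrt d\,T^{1/p})$ for polynomially many arms. The closest work is [TSJ25], whose algorithm MED-PE attains the upper bounds in the first two rows of Table 1. Its analysis uses only the mean and the moment of the noise conditional on the action, so it applies under (1). The finite-arm gap is still described as open in [WTW27]. The related regression problem was settled in prediction norm, under a fourth-moment condition on the design, in [TLSJ26].

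Parameter noise with bounded rewards is studied in [EPM26], where it is shown to be easier than additive noise on some action sets.

We use several known ideas. Nearly orthogonal arms underlie the $\sqrt d$ loss in misspecified linear bandits [DKWY20, LSW20], and we build them from graphs of polynomials as in [DeV07]. The nonlinear term in the location of a projected 1-stable vector is classical [ST94, Section 2.3]. So is the fact that a density can be perturbed without changing finitely many of its projections [HT75]. Our main step is to prescribe the 1-stable location at many points while keeping the scale exactly constant, at only a polylogarithmic cost.

## 2 Lower Bounds

We first explain the difficulty. Take nearly orthogonal arms and let $\theta$ point towards one of them. That arm has mean $\Delta$, and the others have means of order $\Delta/\sqrt d$. If reward laws could be chosen arm by arm, each small mean could be hidden in an event of probability about $(\Delta/\sqrt d)^q$.

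Under parameter noise, the corresponding rare event is a large multiple of $\theta$. It exceeds the moment bound at the best arm by a factor of about $d^{p/2}$. We therefore need noise that cancels the means of all the other arms in typical rounds, but does not grow with the mean at the best arm.

Once such noise is available, the following standard argument applies.

**Lemma 1.** *Consider $n\ge8$ arms and $n$ instances, where in instance $j$ the mean of arm $j$ exceeds all other means by at least $\Delta/2$. Suppose there is a law $Q$ such that, in every instance $j$:*

- *the reward law of each arm $i\ne j$ is within TV distance $1/(8T)$ of $Q$;*
- *the reward law of arm $j$ is within TV distance $n/(8T)$ of $Q$.*

*Then every algorithm has $R_T\ge\Delta T/8$ on some instance.*

*Proof.* Run the algorithm with all rewards drawn from $Q$, and let $N_j$ count the pulls of arm $j$. Choose $j$ with $\mathbb E_QN_j\le T/n$. Markov's inequality gives $\mathbb P_Q(N_j>T/2)\le1/4$.

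Couple this run with the run on instance $j$, using a maximal coupling of the rewards as long as the histories agree. The runs separate with probability at most $T\cdot\frac1{8T}+\mathbb E_QN_j\cdot\frac n{8T}\le\frac14$. So with probability at least $1/2$, the algorithm makes at least $T/2$ suboptimal pulls on instance $j$. ∎

### 2.1 Two Factors

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $a\ge1$. There are $c,d_0>0$ such that the following holds for all $d\ge d_0$ and $T\le d^a$. There is a set $\mathcal A\subset\{0,1\}^d$ of $8T$ arms on which every algorithm, for some two-factor instance, has*
$$R_T\ge c\min\Big\{T,\ \frac{\sqrt d}{\log^6d}\,T^{1/p}\Big\}.$$

The noise comes from the next lemma. Let $\mathcal C_\lambda$ be the centered Cauchy law with scale $\pi\lambda/2$.

**Lemma 2.** *Let $D\ge1$ be an integer. There are $c_0,c_1,C>0$, depending only on $D$ and $\epsilon$, with the following property. For an integer $k\ge1$, put $\eta=c_0/k^2$ and*
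$$u(\rho,z)=(\rho,\ 2-\rho^2)+\eta\rho z\,(1,\ -2\rho).$$
*For every $\lambda>0$ and $\kappa\in[0,c_1k^{-5}]$, there is a mean-zero random vector $W\in\mathbb R^2$ with $\mathbb E\|W\|_2^p\le6^{-p}$ such that, for all $\rho\in\{0,\frac1k,\dots,1\}$ and $z\in\{0,\dots,D\}$,*
$$\mathrm{TV}\Big(\lambda\kappa z\,\mathbb I\{\rho>0\}+\langle u(\rho,z),W\rangle,\ \mathcal C_\lambda\Big)\le C\lambda^q .$$
*Moreover, $\|u(\rho,z)\|_2\le3$ for these $\rho$ and $z$.*

*Proof sketch.* Take a 1-stable vector whose spectral measure $\sigma$ has barycenter zero. Its projection on $u$ is Cauchy. The scale is proportional to $\int|\langle u,v\rangle|\,d\sigma$, and the location is proportional to $-\int\langle u,v\rangle\log|\langle u,v\rangle|\,d\sigma$.

For fixed $\rho$, the points $u(\rho,z)$ lie on a short tangent segment of a parabola. We choose the even part of $\sigma$ so that all these segments lie on the unit sphere of the scale norm. We choose the odd part to interpolate the required locations. Deleting the very large jumps then gives a vector with a finite $p$-th moment, and changes each projection only with probability $O(\lambda^q)$. The full proof is in Appendix A. ∎

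*Proof of Theorem 1.* We describe the construction for any $n\in[8,8d^a]$, since it is used again below. Constants depend only on $a$ and $\epsilon$.

**Action set.** Let $k=1+\lceil\log_2n\rceil=O(\log d)$ and $D=\lceil3a\rceil$. By Bertrand's postulate, choose a prime $s\in[\frac{\sqrt d}{4k},\frac{\sqrt d}{2k}]$. For large $d$ we have $s\ge d^{1/3}\ge\max\{8,2D\}$, and hence $s^{D+1}\ge n$.

Choose $n$ distinct polynomials of degree at most $D$ over $\mathbb F_s$. Let $g_i\in\{0,1\}^{s^2}$ be the indicator of the graph of the $i$-th polynomial. Also choose distinct labels $b_i\in\{0,1\}^k$, all with first coordinate 1. The arms are
$$x_i=(1,g_i)\otimes b_i\otimes b_i,\qquad i\in[n].$$
They have $(1+s^2)k^2\le d$ coordinates, and we pad them with zeros.

Put $z_{ij}=\langle g_i,g_j\rangle$ and $\rho_{ij}=\|b_i-b_j\|_1/k$. Distinct polynomials agree in at most $D$ points, so
$$z_{jj}=s,\quad\rho_{jj}=0,\qquad\text{and}\qquad z_{ij}\in\{0,\dots,D\},\quad\rho_{ij}>0\quad\text{for }i\ne j .$$

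**Instances.** Fix $j$. The quantity $z_{ij}$ is linear in $g_i$. Since $b_{i,1}=1$, both $1$ and $\rho_{ij}$ are linear in $b_i$. Therefore each of
$$1,\quad\rho_{ij},\quad\rho_{ij}^2,\quad z_{ij}\rho_{ij},\quad z_{ij}\rho_{ij}^2$$
is a linear function of $x_i$. It follows that there is a matrix $V_j\in\mathbb R^{d\times2}$ with
$$V_j^\top x_i=u(\rho_{ij},z_{ij})\qquad\text{for all }i\in[n].$$
At the arm $i=j$ this equals $u(0,s)=u(0,0)$. The large value $z_{jj}=s$ thus does not enter the noise.

Set $\lambda=(8CT)^{-1/q}$, with $C$ from Lemma 2. For any
$$0<\Delta\le\min\{1,\ c_1k^{-5}s\lambda\},\tag{2}$$
let $W$ be given by Lemma 2 with $\kappa=\Delta/(s\lambda)$. Instance $j$ is defined by
$$\theta_j=\frac\Delta s\,(0,g_j)\otimes e_1\otimes e_1,\qquad\xi=V_jW .$$

We have $\|\theta_j\|_2=\Delta/\sqrt s\le1$ and $\langle x_i,\theta_j\rangle=\Delta z_{ij}/s\in[0,1]$. Also $\max_i|\langle x_i,\xi\rangle|\le3\|W\|_2$, which has $L_p$ norm at most $1/2$. So (1) holds. Arm $j$ has mean $\Delta$, and every other arm has mean at most $\Delta D/s\le\Delta/2$.

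**Indistinguishability.** The reward of an arm $i\ne j$ is
$$\lambda\kappa z_{ij}+\langle u(\rho_{ij},z_{ij}),W\rangle .$$
By Lemma 2, its law is within TV distance $C\lambda^q=1/(8T)$ of $\mathcal C_\lambda$.

Now take $n=8T$, so that the condition on arm $j$ in Lemma 1 holds automatically. Take the largest $\Delta$ allowed by (2). Since $s\ge\sqrt d/(4k)$, this is at least a constant times $\min\{1,\sqrt d\,k^{-6}T^{-1/q}\}$. Lemma 1 with $Q=\mathcal C_\lambda$ completes the proof. ∎

### 2.2 Arbitrary Horizon and Number of Arms

Theorem 1 does not disguise the best arm, and relies on there being too many arms to try. A logarithmic number of extra factors removes this restriction.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. There are $c,C,d_0>0$ such that, for all $d\ge d_0$ and $n\ge8$, there is a set $\mathcal A\subset\{0,1\}^d$ of at most $n$ arms with the following property. For every $T$ and every algorithm, some instance with at most $C\log d$ factors has*
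$$R_T\ge c\min\Big\{T,\ \frac{\min\{\sqrt d,\ n^{1/q}\}}{\log^6d}\,T^{1/p}\Big\}.$$

We use a second noise vector, which shifts the typical reward of one arm and gives all other arms exactly the same law. It is constructed in Appendix B.

**Lemma 3.** *Let $\chi_1,\dots,\chi_n\in\{\pm1\}^k$ be distinct, all with first coordinate 1, and let $\Delta>0$. There is a law $\mathcal B$ such that, for each $j$, some mean-zero $W_j'\in\mathbb R^k$ with $\mathbb E\|W'_j\|_1^p\le2^{-p}$ satisfies*
$$\langle\chi_i,W_j'\rangle\sim\mathcal B\quad\text{for }i\ne j,\qquad\mathrm{TV}\big(\Delta+\langle\chi_j,W'_j\rangle,\ \mathcal B\big)\le C'(k^{3/2}\Delta)^q .$$
*Here $C'$ depends only on $\epsilon$.*

*Proof of Theorem 2.* Replacing $n$ by $\min\{n,\lceil d^{q/2}\rceil\}$ does not change the claimed bound. We may therefore use the construction of Section 2.1 with $a=q/2$. Its action set does not depend on $T$. Set
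$$\Delta=c'\min\Big\{1,\ \frac{\min\{\sqrt d,n^{1/q}\}}{\log^6d}\,T^{-1/q}\Big\},$$
with $c'>0$ small enough that (2) holds and $C'(k^{3/2}\Delta)^q\le n/(16T)$.

The vector $\chi_i=2b_i-\mathbf 1$ is linear in $x_i$, say $\chi_i=H^\top x_i$. In instance $j$, keep $\theta_j$ and use the noise
$$\xi=V_jW+HW_j',$$
with $W$ and $W_j'$ independent. This has $k+2=O(\log d)$ factors. By Minkowski's inequality, $\max_i|\langle x_i,\xi\rangle|$ has $L_p$ norm at most $\frac12+\frac12$.

Let $Q=\mathcal C_\lambda*\mathcal B$. The reward law of each arm $i\ne j$ is within TV distance $1/(8T)$ of $Q$. The reward of arm $j$ is
$$\langle u(0,0),W\rangle+\big(\Delta+\langle\chi_j,W_j'\rangle\big),$$
whose law is within $\frac1{8T}+\frac n{16T}\le\frac n{8T}$ of $Q$. Lemma 1 gives the result. ∎

The regret is at most $\tilde O(\sqrt d(\log n)^{1/q}T^{1/p})$ by [TSJ25, Corollary 1], and at most $\tilde O(n^{1/q}T^{1/p})$ by [BCL13]. We obtain the following.

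**Corollary 1.** *For $8\le n\le\mathrm{poly}(d,T)$, the minimax regret under parameter noise, over action sets of at most $n$ arms, is*
$$\tilde\Theta\big(\min\{T,\ n^{1/q}T^{1/p},\ \sqrt d\,T^{1/p}\}\big).$$

When $\epsilon<1/3$ we have $2/q<1/2$. So the rate $d^{2/q}T^{1/p}$ conjectured in [TSJ25, Section 4] is exceeded by a power of $d$ for every $T\ge d^{q/2}$. At polynomial horizons, two factors suffice for this.

### 2.3 One Factor

The lower bounds of [TSJ25] remain valid with one factor. We use their block action set and averaging argument. The change is that the mean controls the height of the rare reward rather than its probability.

**Theorem 3.** *Let $m\ge2$ and $L\ge1$ satisfy $mL<d$. There is a set of $m^L$ arms in $\{0,1\}^d$ on which every algorithm, for some one-factor instance, has*
$$R_T\ge\tfrac1{48}\min\{T,\ (mL^2)^{1/q}T^{1/p}\}.$$

Let $d\ge8$. Taking $m=2$ and $L=\lfloor(d-1)/2\rfloor$ gives the coefficient $\Omega(d^{2/q})$. For $d\le n\le2^d$, taking $L=\lfloor\log n/\log d\rfloor$ and $m=\lfloor(d-1)/L\rfloor$ gives at most $n$ arms and the coefficient $\Omega((d\log n/\log d)^{1/q})$.

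*Proof.* Let $\mathcal A=\{1\}\times\{e_1,\dots,e_m\}^L$, padded with zeros. Put $\gamma=\min\{1,mL^2/(4T)\}$ and $\Delta=\gamma^{1/q}/(6L)$. For $b\in[m]^L$, let $\theta_b=\Delta(L,e_{b_1},\dots,e_{b_L})$.

Let $S$ be zero with probability $1-\gamma$, and otherwise exponential with mean $1/\gamma$. Set $\xi=(S-1)\theta_b$, so that the reward of $x$ is $S\langle x,\theta_b\rangle$. All the means, and $\|\theta_b\|_2$, lie in $[\Delta L,2\Delta L]$. Since $2\Delta L=\gamma^{1/q}/3$ and $\mathbb E|S-1|^p\le\mathbb ES^p+1\le3\gamma^{-\epsilon}$, condition (1) holds.

Fix a block $l$ and the other entries of $b$. Define a reference instance by replacing $e_{b_l}$ with $0$. The two reward laws differ only for actions that select $b_l$ in block $l$. For such an action, the means have ratio $1+\delta$ with $\delta\le1/L$. The KL divergence of the reference law relative to the true law is then
$$\gamma\Big(\log(1+\delta)-\frac\delta{1+\delta}\Big)\le\frac\gamma{2L^2}.$$

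Apply the chain rule and Pinsker's inequality, and average over $b_l$ using Jensen's inequality. The expected fraction of rounds with the correct choice in block $l$ is, on average, at most
$$\frac1m+\sqrt{\frac{\gamma T}{4mL^2}}\le\frac34 .$$
Each incorrect block costs $\Delta$. The regret averaged over $b$ is therefore at least $\Delta LT/4=\gamma^{1/q}T/24$. Finally, $4^{-1/q}\ge1/2$. ∎

## 3 Proposed Algorithm and Upper Bounds

Truncating rewards creates a bias that is nonlinear in the action, and regression can amplify such a bias by $\sqrt d$. A median of means instead commutes with shifts and with multiplication by any real number. With one factor, its bias is therefore linear in the action and is not amplified.

We use this observation within phased elimination [LS20, Chapter 22]. Confidence is boosted by taking, for each arm, the median of repeated predictions, as in [WTW27].

> **Algorithm 1.** The input is a set $\mathcal A$ of $n\ge2$ arms, $\epsilon$ and $T$. Let $J$ be the smallest odd integer with $J\ge8\log(nT^2)$, and let $\mathcal A_1=\mathcal A$. Run phases $\ell=1,2,\dots$ until round $T$. If only one arm remains, play it to the end.
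>
> 1. Set $\delta_\ell=2^{-\ell}$, $m_\ell=\lceil(20/\delta_\ell)^q\rceil$ and $d_\ell=\dim\operatorname{span}\mathcal A_\ell$.
> 2. Working in this span, choose $a_1,\dots,a_{2d_\ell}\in\mathcal A_\ell$, with repetition allowed, to maximize the determinant of $A=\sum_ia_ia_i^\top$. Put $w_i(x)=a_i^\top A^{-1}x$.
> 3. Repeat the following $J$ times. Pull each $a_i$ in five batches of $m_\ell$ rounds, and let $Y_i$ be the median of the five batch means. For each $x\in\mathcal A_\ell$, record the prediction $\sum_iw_i(x)Y_i$.
> 4. Let $\hat\mu(x)$ be the median of the $J$ predictions for $x$. Set $\mathcal A_{\ell+1}=\{x\in\mathcal A_\ell:\hat\mu(x)\ge\max_{x'\in\mathcal A_\ell}\hat\mu(x')-2\delta_\ell\}$.

**Lemma 4.** *On a one-factor instance, conditionally on the earlier phases, each prediction for $x\in\mathcal A_\ell$ is within $\delta_\ell$ of $\langle x,\theta\rangle$ with probability at least $3/4$.*

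*Proof.* Clearly $\sum_iw_i(x)a_i=x$. We first show that $g:=\sum_iw_i(x)^2=x^\top A^{-1}x$ is at most 1, by the usual exchange argument for determinant-maximizing designs.

Add $x$ to the design. The leverage scores of the resulting $2d_\ell+1$ points sum to $d_\ell$, and removing a point multiplies the determinant by one minus its score. By maximality, $x$ has the smallest score. That score is $g/(1+g)$, so $g/(1+g)<1/2$ and $g\le1$.

If $\langle x,\xi\rangle=0$ almost surely for every arm, there is nothing more to prove. Otherwise write $\xi=Sv$ with $\max_{x\in\mathcal A}|\langle x,v\rangle|=1$, so that $\mathbb E|S|^p\le1$. Then
$$Y_i=\langle a_i,\theta\rangle+\langle a_i,v\rangle Z_i,$$
where $Z_i$ is the median of five batch means of $S$. The $Z_i$ are i.i.d. copies of a variable $Z$. The prediction error is $\sum_iw_i(x)\langle a_i,v\rangle Z_i$. Its mean is $\langle x,v\rangle\mathbb EZ$ and its variance is at most $\operatorname{Var}Z$. So its second moment is at most $\mathbb EZ^2$.

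The von Bahr–Esseen inequality [vBE65] states that $\mathbb E|\sum_tS_t|^p\le2\sum_t\mathbb E|S_t|^p$ for independent centered variables and $p\in[1,2]$. Hence, for $y\ge1$, a batch mean exceeds $2m_\ell^{-1/q}y$ in absolute value with probability at most $1/y$. For $|Z|$ to exceed this level, three of the five batch means must do so, which has probability at most $10/y^3$. Integrating the tail gives
$$\mathbb EZ^2\le84\,m_\ell^{-2/q}\le\delta_\ell^2/4 .$$
Markov's inequality finishes the proof. ∎

**Theorem 4.** *There is a universal constant $C$ such that, on every one-factor instance with $n\ge2$ arms, Algorithm 1 has*
$$R_T\le C\,(d\log(nT))^{1/q}\,T^{1/p}.$$

*Proof.* By Lemma 4 and Hoeffding's inequality, a given $\hat\mu(x)$ errs by more than $\delta_\ell$ with probability at most $e^{-J/8}\le1/(nT^2)$. There are at most $T$ phases, so all estimates are accurate with probability at least $1-1/T$. The failure event contributes at most 2 to the regret.

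When all estimates are accurate, an optimal arm is never eliminated, and every arm in $\mathcal A_\ell$ has gap at most $8\delta_\ell$. Phase $\ell$ lasts at most $20dJ(20/\delta_\ell)^q$ rounds. Since $q\ge2$, for any $\delta>0$ we get
$$R_T\le2+8\delta T+\sum_{\ell:\,\delta_\ell>\delta}160\,dJ\,20^q\delta_\ell^{1-q}\le2+8\delta T+320\,dJ\,20^q\delta^{1-q}.$$
Choosing $\delta=20(dJ/T)^{1/q}$ gives $R_T\le2+328\,\delta T$. ∎

**Corollary 2.** *For $T\ge d^2$, the minimax regret with one factor over compact action sets is $\tilde\Theta(d^{2/q}T^{1/p})$.*

*Proof.* In the norm with unit ball $\operatorname{conv}(\mathcal A\cup-\mathcal A)$, the set $\mathcal A$ contains a $(1/T)$-net of size at most $(3T)^d$. By (1), restricting to this net adds at most 1 to the regret. Apply Theorem 4 to the net, and Theorem 3 for the lower bound. ∎

## 4 Conclusion

Both ends of the finite-arm gap in [TSJ25] are attained by rewards that are exactly linear in every round. With one noise factor, the dimension dependence for polynomially many arms is $d^{\epsilon/(1+\epsilon)}$. With two, it is $\sqrt d$.

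We have not determined the rate for two or more factors and exponentially many arms. At polynomial horizons $T\ge\max\{d^2,d^{q/2}\}$, its coefficient lies between $d^{\max\{1/2,\,2/q\}}$ and $d^{1/2+1/q}$, up to logarithms. We also do not know whether two factors suffice in Theorem 2, or whether the $\sqrt d$ bound holds for parameter noise with nonnegative rewards. The powers of $\log d$ have not been optimized.

## A Proof of Lemma 2 (Two-Factor Noise)

Write $h(y)=y\log|y|$, with $h(0)=0$. The main task is to find a finitely supported measure $\sigma\ge0$ on $\{v\in\mathbb R^2:\|v\|_2\le2\}$, of total mass at most 5, such that
$$\int v\,d\sigma=0,\qquad\int|\langle u,v\rangle|\,d\sigma=1,\qquad\int h(\langle u,v\rangle)\,d\sigma=\kappa z\,\mathbb I\{\rho>0\}\tag{3}$$
for every point $u=u(\rho,z)$ in the lemma. We construct $\sigma$ in Sections A.1–A.3, and obtain $W$ from it in Section A.4.

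### A.1 Geometry

Let $\mathcal R=\{0,\frac1k,\dots,1\}$, $\mathcal T=\{D+1,\dots,2D+3\}$ and $M=2D+4$. We require $c_0\le1/(12M)$, so that $\eta M\le1/(12k)$. For $\rho\in\mathcal R$ and $y\in[0,M]$, define
$$w_\rho=\eta\max\{\rho,1/k\},\qquad\bar u(\rho,y)=(\rho,2-\rho^2)+w_\rho y\,(1,-2\rho).$$
Then $\|\bar u(\rho,y)\|_2\le3$. Also $u(\rho,z)=\bar u(\rho,z)$ for $\rho>0$, and $u(0,z)=\bar u(0,0)$. It is therefore enough to prove (3) for the points $\bar u(\rho,z)$.

For $\rho\in\mathcal R$ and $\tau\in\mathcal T$, define
$$\alpha_\rho=\frac{(2\rho,\ 1)}{2+\rho^2},\qquad\zeta_\rho=\frac{(2-\rho^2,\ -\rho)}{2+\rho^2},\qquad v_{\rho,\tau}=\zeta_\rho-w_\rho\tau\,\alpha_\rho .$$
Their norms are at most 1, 1 and 2, respectively. On the segment indexed by $\rho$,
$$\langle\bar u(\rho,y),\alpha_\rho\rangle=1,\qquad\langle\bar u(\rho,y),v_{\rho,\tau}\rangle=w_\rho(y-\tau).\tag{4}$$

Now take a point $u=\bar u(\rho',y)$ with $\rho'\ne\rho$, and put $e=w_{\rho'}y\in[0,\frac1{12k}]$. Direct calculation gives
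$$\langle u,\alpha_\rho\rangle=1-\frac{(\rho-\rho')(\rho-\rho'-2e)}{2+\rho^2},\qquad\langle u,\zeta_\rho\rangle=\frac{(\rho'-\rho)(2+\rho\rho')+e(2-\rho^2+2\rho\rho')}{2+\rho^2}.$$
Since $1/k\le|\rho-\rho'|\le1$, it follows that
$$0\le\langle u,\alpha_\rho\rangle\le1-\frac1{4k^2},\qquad|\langle u,\zeta_\rho\rangle|\ge\frac1{2k},\qquad|\langle u,v_{\rho,\tau}-\zeta_\rho\rangle|\le w_\rho M\le\frac1{12k}.\tag{5}$$

### A.2 Prescribing the Location

Let
$$\mathcal V=\Big\{\beta\in\mathbb R^{\mathcal T}:\sum_\tau\beta_\tau=\sum_\tau\tau\beta_\tau=0\Big\},$$
a space of dimension $D+1$. For $\beta\in\mathcal V$, put $\Phi_\beta(y)=\sum_\tau\beta_\tau h(y-\tau)$.

**One segment.** We claim that the map $\beta\mapsto(\Phi_\beta(0),\dots,\Phi_\beta(D))$ is invertible on $\mathcal V$. Suppose these $D+1$ values vanish. The function $\Phi_\beta$ is smooth on $(-\infty,D+1)$. By the two constraints on $\beta$, both $\Phi_\beta$ and $\Phi'_\beta$ tend to 0 at $-\infty$. Applying Rolle's theorem twice, each time counting the zero at $-\infty$, shows that
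$$\Phi''_\beta(y)=\sum_\tau\frac{\beta_\tau}{y-\tau}$$
has at least $D+1$ zeros.

This rational function has a denominator of degree $D+3$. The constraints make it $O(|y|^{-3})$ at infinity, so its numerator has degree at most $D$. Hence it vanishes identically and $\beta=0$, which proves the claim. Let $K=K(D)$ be the norm of the inverse map with respect to the sup norms.

**All segments.** For $\beta=(\beta_\rho)_{\rho\in\mathcal R}\in\mathcal V^{\mathcal R}$, define
$$F_\beta(u)=\sum_{\rho\in\mathcal R}\frac1{w_\rho}\sum_{\tau\in\mathcal T}\beta_{\rho,\tau}\,h(\langle u,v_{\rho,\tau}\rangle).$$
Take $u=\bar u(\rho',z)$. By (4), the identity $h(wy)=wh(y)+wy\log w$, and the constraints on $\beta_{\rho'}$, the term $\rho=\rho'$ equals $\Phi_{\beta_{\rho'}}(z)$.

For $\rho\ne\rho'$, expand $h$ to first order around $\langle u,\zeta_\rho\rangle$. The constant and linear terms cancel in the sum over $\tau$. By (5) and $h''(y)=1/y$, each remainder is at most $2k(w_\rho M)^2$ in absolute value. There are $k$ such values of $\rho$ and at most $M$ values of $\tau$, and $w_\rho\le\eta$. Therefore
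$$\big|F_\beta(\bar u(\rho',z))-\Phi_{\beta_{\rho'}}(z)\big|\le2M^3k^2\eta\,\|\beta\|_\infty=2M^3c_0\|\beta\|_\infty .$$

Fix $c_0=\min\{\frac1{12M},\frac1{4KM^3}\}$. Then
$$\max_{\rho\in\mathcal R,\ z\in\{0,\dots,D\}}|F_\beta(\bar u(\rho,z))|\ge\frac{\|\beta\|_\infty}{2K}.$$
So $\beta\mapsto(F_\beta(\bar u(\rho,z)))_{\rho,z}$ is an injective linear map between spaces of the same dimension $(k+1)(D+1)$. We can therefore choose $\beta$ such that, for all $\rho\in\mathcal R$ and $z\in\{0,\dots,D\}$,
$$F_\beta(\bar u(\rho,z))=z\,\mathbb I\{\rho>0\},\qquad\|\beta\|_\infty\le2KD.\tag{6}$$

### A.3 Keeping the Scale Constant

Let $\gamma=1/(24Mk^2)$, and define
$$N(u)=\max_{\rho\in\mathcal R}\ \max_{U\subseteq\mathcal T}\Big|\Big\langle u,\ \alpha_\rho+\gamma\sum_{\tau\in U}v_{\rho,\tau}\Big\rangle\Big| .$$
At a point $\bar u(\rho,y)$, the sum over $U$ contributes at most $6\gamma M=1/(4k^2)$ in absolute value. By (5), indices other than $\rho$ thus give values at most 1. By (4), the maximum is attained at the index $\rho$, and
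$$N(\bar u(\rho,y))=1+\gamma w_\rho\sum_{\tau\in\mathcal T}(y-\tau)_+\qquad\text{for }y\in[0,M].\tag{7}$$
In particular, $N(\bar u(\rho,z))=1$ for $z\in\{0,\dots,D\}$.

The function $N$ is the support function of a centrally symmetric polygon. Every such polygon is a Minkowski sum of segments. Hence
$$N(u)=\sum_l|\langle u,a_l\rangle|$$
for finitely many nonzero, pairwise nonparallel vectors $a_l$. On the unit circle $N\le2$, and averaging over the circle gives $\sum_l\|a_l\|_2\le\pi$.

By (7), the slope of $y\mapsto N(\bar u(\rho,y))$ jumps by $\gamma w_\rho$ at each $\tau\in\mathcal T$. So exactly one $a_l$ is orthogonal to $\bar u(\rho,\tau)$. By (4), it is a multiple of $v_{\rho,\tau}$, and comparing the jumps shows that it equals $\pm\frac\gamma2v_{\rho,\tau}$. Distinct pairs $(\rho,\tau)$ give distinct indices $l$, because (4) and (5) show that $v_{\rho,\tau}$ is not orthogonal to any other $\bar u(\rho',\tau')$.

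Define $\sigma$ as follows.

- For each $(\rho,\tau)$, put mass $\dfrac\gamma4\pm\dfrac{\kappa\beta_{\rho,\tau}}{2w_\rho}$ at $\pm v_{\rho,\tau}$, with matching signs.
- For each remaining $a_l$, put mass $\|a_l\|_2/2$ at each of $\pm a_l/\|a_l\|_2$.

Since $w_\rho\ge\eta/k$, (6) shows that the masses are nonnegative whenever
$$\kappa\le\frac{\gamma\eta}{4KDk}=c_1k^{-5},\qquad c_1:=\frac{c_0}{96MKD}.$$
The total mass is at most $\frac\gamma2(k+1)M+\pi\le5$.

We now verify (3). First,
$$\int v\,d\sigma=\kappa\sum_\rho\frac1{w_\rho}\sum_\tau\beta_{\rho,\tau}(\zeta_\rho-w_\rho\tau\alpha_\rho)=0,$$
because each $\beta_\rho$ lies in $\mathcal V$. Second, $\int|\langle u,v\rangle|\,d\sigma=N(u)$ by construction. Third, $\int h(\langle u,v\rangle)\,d\sigma=\kappa F_\beta(u)$, because $h$ is odd. So (3) follows from (6) and (7).

### A.4 The Random Vector

For a measure $\Pi$ on a Euclidean space with $\int\|y\|_2^2\,d\Pi<\infty$, let $\mathrm{ID}(\Pi)$ be the mean-zero infinitely divisible law with log-characteristic function
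$$\psi(\omega)=\int\big(e^{\mathrm i\langle\omega,y\rangle}-1-\mathrm i\langle\omega,y\rangle\big)\,d\Pi(y).$$
In one dimension, a variable $X\sim\mathrm{ID}(\Pi)$ satisfies
$$\mathbb E|X|^p\le C_p\int|y|^p\,d\Pi(y).\tag{8}$$
Indeed, $\mathbb E|X|^p$ is a constant multiple of $\int_0^\infty(1-\operatorname{Re}e^{\psi(\omega)})\,\omega^{-1-p}d\omega$. Since $\operatorname{Re}\psi\le0$, we have $|1-e^{\psi(\omega)}|\le|\psi(\omega)|\le\int\min\{\omega^2y^2,2|\omega y|\}\,d\Pi$. Integrating over $\omega$ gives (8), as $1<p<2$.

Let $W\sim\mathrm{ID}(\Pi)$, where $\Pi$ is the image of the measure $\lambda t^{-2}\,dt\,d\sigma(v)$ on $0<t\le R$ under the map $(t,v)\mapsto tv$. Applying (8) to each coordinate gives $\mathbb E\|W\|_2^p\le C_2\lambda R^\epsilon$, with $C_2$ depending only on $\epsilon$. Choose $R$ so that this bound equals $6^{-p}$.

Let $W^+$ be an independent compound Poisson vector with jumps $tv$, where $(t,v)$ has intensity $\lambda t^{-2}\,dt\,d\sigma(v)$ on $t>R$. Then
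$$\mathbb P(W^+\ne0)\le5\lambda/R=C\lambda^{q},\tag{9}$$
where $C=5(6^pC_2)^{1/\epsilon}$.

For real $x$, rescaling the variable of integration gives
$$\int_0^\infty\big(e^{\mathrm ixt}-1-\mathrm ixt\,\mathbb I\{t\le R\}\big)\frac{dt}{t^2}=-\frac\pi2|x|-\mathrm i\,h(x)+\mathrm i\,b_Rx,$$
where the real constant $b_R$ does not depend on $x$. Substitute $x=\omega\langle u,v\rangle$ with $u=u(\rho,z)$, and integrate against $\lambda\sigma$. All terms linear in $v$ vanish by (3), leaving
$$\log\mathbb Ee^{\mathrm i\omega\langle u,W+W^+\rangle}=-\frac{\pi\lambda}2|\omega|-\mathrm i\omega\,\lambda\kappa z\,\mathbb I\{\rho>0\}.$$
Thus $\lambda\kappa z\,\mathbb I\{\rho>0\}+\langle u,W+W^+\rangle$ has exactly the law $\mathcal C_\lambda$. Together with (9), this proves Lemma 2. ∎

## B Proof of Lemma 3 (Hiding the Best Arm)

Let $\varphi$ be the probability density proportional to $(\sin(y/4)/y)^4$. It is even and has finite variance. Its characteristic function $\hat\varphi$ is a multiple of the fourfold convolution of the indicator of $[-\frac14,\frac14]$. So $\hat\varphi$ is nonnegative and vanishes outside $[-1,1]$. Let $\varphi_k$ be the $k$-fold convolution of $\varphi$.

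**A perturbation seen by one arm.** Fix $j$, and let $G\in\mathbb R^k$ have density
$$\big(1-\sin(2\langle\chi_j,g\rangle)\big)\prod_{l=1}^k\varphi(g_l).$$
This integrates to 1 because the sine is odd. The characteristic function of $G$ at $\nu\in\mathbb R^k$ is
$$\prod_l\hat\varphi(\nu_l)+\frac{\mathrm i}2\Big(\prod_l\hat\varphi(\nu_l+2\chi_{j,l})-\prod_l\hat\varphi(\nu_l-2\chi_{j,l})\Big).\tag{10}$$
The last two products vanish near $\nu=0$, so $\mathbb EG=0$.

Let $i\ne j$ and $\nu=\omega\chi_i$. The vectors $\chi_i$ and $\chi_j$ agree in the first coordinate and disagree in some other coordinate. Each of the last two products in (10) therefore contains the factor $\hat\varphi(\omega+2)\hat\varphi(\omega-2)=0$. Hence $\langle\chi_i,G\rangle$ has density $\varphi_k$. In contrast, $\langle\chi_j,G\rangle$ has density $(1-\sin2y)\varphi_k(y)$.

**The noise vector.** Define
$$\mu_k=\frac12\int_1^3\hat\varphi(v-2)^k\,\frac{dv}{v^2},\qquad\Lambda=\frac\Delta{\mu_k}.$$
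Finite variance gives $\hat\varphi(\omega)\ge1-O(\omega^2)$. Since $\hat\varphi\ge0$, this implies $\mu_k=\Omega(k^{-1/2})$ and $\Lambda=O(\sqrt k\,\Delta)$.

Let $W_j'\sim\mathrm{ID}(\Pi')$, where
$$\Pi'=\Lambda\int_0^{R'}\operatorname{Law}(tG)\,\frac{dt}{t^2}.$$
Each coordinate of $G$ has density at most $2\varphi$. So (8) and Minkowski's inequality give $\mathbb E\|W'_j\|_1^p\le C_3k^p\Lambda(R')^\epsilon$, with $C_3$ depending only on $\epsilon$. Choose $R'$ so that this bound equals $2^{-p}$. Then
$$\Lambda/R'=O\big((k\Lambda)^q\big)\le C'(k^{3/2}\Delta)^q.\tag{11}$$

Neither $\Lambda$ nor $R'$ depends on $j$. Consequently, for $i\ne j$, the projection $\langle\chi_i,W_j'\rangle$ has a law $\mathcal B=\mathrm{ID}(\Pi_0)$ that depends on neither $i$ nor $j$.

**The remaining projection.** The variable $X=\langle\chi_j,W_j'\rangle$ has law $\mathrm{ID}(\Pi_0+f(y)\,dy)$, where $f$ is odd and, for $y>0$,
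$$f(y)=-\frac\Lambda{y^2}\int_{y/R'}^\infty v\varphi_k(v)\sin(2v)\,dv=\frac\Lambda{y^2}\int_0^{y/R'}v\varphi_k(v)\sin(2v)\,dv .$$
The first equality uses the substitution $v=y/t$, and the second uses $\mathbb E\langle\chi_j,G\rangle=0$. By Fubini's theorem,
$$\int|f|\le2\Lambda\int_0^\infty v\varphi_k(v)\int_{vR'}^\infty\frac{dy}{y^2}\,dv=\frac\Lambda{R'}.\tag{12}$$
Also $\int y^2|f|<\infty$, so $\int|yf|<\infty$.

Let $\psi_X$ and $\psi_0$ be the log-characteristic functions of $X$ and $\mathcal B$. Then
$$\psi_X(\omega)-\psi_0(\omega)=\int(e^{\mathrm i\omega y}-1)f(y)\,dy-\mathrm i\omega\int yf(y)\,dy.\tag{13}$$
On the other hand, for $\omega\ge3/R'$, (10) gives
$$\psi_X(\omega)-\psi_0(\omega)=-\frac{\mathrm i\Lambda}2\int_0^{R'}\hat\varphi(t\omega-2)^k\,\frac{dt}{t^2}=-\mathrm i\omega\Lambda\mu_k=-\mathrm i\omega\Delta .$$
The first integral in (13) is bounded in $\omega$. Letting $\omega\to\infty$ therefore shows that $\int yf(y)\,dy=\Delta$.

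Let $X_0\sim\mathcal B$, and let $J_+$ and $J_-$ be compound Poisson variables whose jump intensities are the positive and negative parts of $f$. Take $X,X_0,J_+,J_-$ independent. Equation (13) says that $X+\Delta+J_-$ and $X_0+J_+$ have the same law. Hence
$$\mathrm{TV}(X+\Delta,\ \mathcal B)\le\mathbb P(J_-\ne0)+\mathbb P(J_+\ne0)\le\int|f|.$$
Combining this with (11) and (12) proves Lemma 3. ∎
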